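# A Short Proof of the Upper Bound on Interventional Robustness, with a Correction for Structural Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision rule may be deployed after some of the causal mechanisms behind its data have changed. The main theorem of Wang, Lyle and Kwiatkowska (2021) states that one pass through a suitably ordered arithmetic circuit bounds the probability of an event under all such changes. We give a proof by a single induction, in which neither the circuit nor the intervention is modified. For parametric interventions, it establishes the theorem exactly as stated. For structural interventions, the theorem as stated is false: on a network with six binary variables, the algorithm returns 1/4 although an intervention attains 1/2. The same induction proves the structural case whenever a certain graph on the intervened variables is acyclic, and no weaker condition on this graph suffices.

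## 1 Introduction

A guarantee about a classifier is most useful when it survives changes in the environment. If the environment is a causal Bayesian network, one can model such changes by letting an adversary replace the mechanisms of chosen variables. The adversary may keep their parents (a *parametric* intervention) or use different ones (a *structural* intervention). Wang et al. [2021] bound the adversary's best result by compiling the network into an arithmetic circuit and replacing certain sums by maxima. Their Theorem 2 asserts that this is sound provided the circuit never branches on a parent of an intervened variable below a branching on that variable.

The difficulty in proving this lies at product nodes. A new mechanism in one factor can read a variable in another, so the factors cannot be bounded separately. The original proof visits sum nodes in a fixed order, and uses an iterated exchange argument to make the intervention select a single branch at the current node. We instead choose the node to visit. After all products and ordinary sums have been expanded, we look for a maximum node whose variable already has all its parents determined. At that node the intervention selects a single branch with no further argument.

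This paper makes three contributions. First, we give a short, self-contained proof of the upper bound, which covers every parametric instance of the original theorem. Second, we show that the original structural statement is false, because maximum nodes can wait for one another in a cycle. Finally, we show that excluding these cycles is the right repair: the bound holds for every acyclic waiting graph, and every other waiting graph that the original hypotheses allow occurs in a counterexample.

### Related Work

Circuit representations of network polynomials are due to Darwiche [2003]. Huang et al. [2006] replace sums by maxima to bound MAP probabilities. The *decision circuits* of Bhattacharjya and Shachter [2007] also set decision parameters to 1. They are proved correct by backward induction, for circuits built along a valid elimination order of an influence diagram. Cheng et al. [2024] develop related compilation methods for stochastic satisfiability. Our argument is a form of this classical backward induction, with the order found as the proof proceeds.

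The shortest earlier route to the bound that we know is that of Wijk et al. [2022], who treat the more general setting of credal networks. They translate the circuit into a sum-product network, verify that the polynomial is preserved, untie shared weights, and apply the optimization method of Mauá et al. [2017]. A further theorem accounts for added parents. They assume that all branchings follow one topological order, whereas Wang et al. constrain only the intervened variables and allow different orders in different branches. Our proof needs no translation, relaxation or global order.

From Wang et al. [2021] we keep the reduction to deterministic mechanisms, the weights of consistent terms, and the idea of treating several nodes at once. None of their lemmas is assumed. Our counterexamples are instances of the known guessing games on directed graphs [Riis, 2007], and Corollary 2 is suggested by the feedback bound for such games [Riis, 2007; Aracena, 2008]. We know of no earlier report that the structural statement fails.

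## 2 Background and Notation

### Causal Bayesian Networks

Let $\mathcal N=(\mathcal G,\Theta)$ be a Bayesian network on a finite set $\mathbf V$ of finite-valued variables. It has a parameter $\theta_{v|\mathbf u}$ for each value $v$ of a variable and each instantiation $\mathbf u$ of that variable's parents in $\mathcal G$. A decision function $F$ reads features $\mathbf X\subseteq\mathbf V$. The *augmented network* $\mathcal N_F$ has the additional variable $\hat Y=F(\mathbf X)$.

**Definition 1 (Network Polynomial).** Treat the parameters as formal symbols, and introduce an *indicator* $\lambda_v$ for each value of each variable. The *term* of an instantiation $\mathbf v$ of $\mathbf V$, and the *network polynomial*, are

$$
m_{\mathbf v}=\lambda_{\hat Y=F(\mathbf x)}\prod_{V\in\mathbf V}\lambda_v\,\theta_{v|\mathbf u},
\qquad
l=\sum_{\mathbf v}m_{\mathbf v},
$$

where $\mathbf x$, $v$ and $\mathbf u$ are read from $\mathbf v$.

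As in Appendix B of Wang et al. [2021], $\hat Y$ has no parameters. Keeping them would make it an ordinary variable and would not affect the proof. The following property is immediate from the definition.

> **(T)** A term contains exactly one indicator for each variable. Its parameter for $V\in\mathbf V$ agrees with its indicators for $V$ and for the parents of $V$ in $\mathcal G$.

### Arithmetic Circuits

An *arithmetic circuit* $\mathcal{AC}$ is a rooted directed acyclic graph with internal nodes labelled $+$ or $\times$. Its leaves are indicators, parameters or positive constants. As in Wang et al. [2021, Section 4.2], every $+$-node has two children. We write $l_c$ for the polynomial computed at node $c$.

The circuit *represents* $\mathcal N_F$ if its root computes $l$. Since nothing cancels, every monomial of every $l_c$ then divides a term.

**Definition 2 (Varying and Splitting).** The *values of $V$ at $c$* are those whose indicators occur in $l_c$. The variable $V$ *varies* at $c$ if it has at least two values there. A $+$-node *splits* $V$ if the sets of values of $V$ at its two children are nonempty and disjoint.

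Wang et al. assume that each $+$-node splits exactly one variable. We do not need this assumption, but our counterexamples satisfy it.

## 3 The Intervention Robustness Problem

Fix intervenable variables $\mathbf W\subseteq\mathbf V$ and an acyclic graph $\mathcal G'$ that differs from $\mathcal G$ only in the parents of members of $\mathbf W$. The *intervention set* $\mathcal I$ consists of the networks obtained from $\mathcal N_F$ by giving each $W\in\mathbf W$ an arbitrary conditional distribution given $\mathrm{pa}_{\mathcal G'}(W)$. It is *parametric* if $\mathcal G'=\mathcal G$, and *structural* in general. A *new parent* of $W$ is a member of $\mathrm{pa}_{\mathcal G'}(W)\setminus\mathrm{pa}_{\mathcal G}(W)$.

For an instantiation $\mathbf e$ of some of the variables, possibly including $\hat Y$, the quantity to be bounded is

$$
\mathtt{IntRob}(\mathcal I,\mathbf e)=\max_{\mathcal N'\in\mathcal I}p_{\mathcal N'}(\mathbf e).
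$$

## 4 Verification of Intervention Robustness

### 4.1 Orderings

**Definition 3 (Ordering Constraints).** A circuit satisfies the *ordering constraints* of $\mathcal I$ if, for every $W\in\mathbf W$, no member of $\mathrm{pa}_{\mathcal G'}(W)$ is split at or below a node that splits $W$.

When each node splits only one variable, the words "at or" are redundant, and this is the hypothesis of Wang et al. It considers the intervened variables one at a time. The next definition records how they interact.

**Definition 4 (Waiting Graph).** For $W,W'\in\mathbf W$, say that $W$ *waits for* $W'$ if a new parent of $W$ is split at or below a node that splits $W'$. The *waiting graph* has vertex set $\mathbf W$ and an arc $W'\to W$ for each such pair.

The ordering constraints exclude loops from this graph, but they allow longer cycles.

### 4.2 Upper Bounds on Intervention Robustness

The algorithm of Wang et al. assigns a number $B_c\ge0$ to each node $c$, working upwards.

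> **Algorithm 1: $UB(\mathcal{AC},\mathbf e,\mathbf W)$**
>
> 1. An indicator gets 0 if it contradicts $\mathbf e$, and 1 otherwise.
> 2. A parameter of a variable in $\mathbf W$ gets 1. Other parameters and constants get their numerical values.
> 3. A $\times$-node gets the product of its children's numbers.
> 4. A $+$-node that splits a variable in $\mathbf W$, called a *max node*, gets the larger of its children's numbers. Any other $+$-node, called *ordinary*, gets their sum.
> 5. Return the number at the root.

Informally, a maximum is justified once the parents of its variable are known, since a deterministic mechanism can then use only one branch. Acyclicity of the waiting graph ensures that we can always reach such a node. The proof is in Appendix A.

**Theorem 1.** *Let $\mathcal{AC}$ represent $\mathcal N_F$ and satisfy the ordering constraints of $\mathcal I$. If the waiting graph is acyclic, then for every $\mathbf e$,*

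$$
\mathtt{IntRob}(\mathcal I,\mathbf e)\le UB(\mathcal{AC},\mathbf e,\mathbf W).
$$

**Corollary 1.** *The acyclicity hypothesis holds automatically in each of the following cases.*

1. *The intervention set is parametric.*
2. *At most one variable has new parents.*
3. *The $+$-nodes have ranks that never decrease along a downward path, and every node splitting $W\in\mathbf W$ has greater rank than every node splitting a parent of $W$ in $\mathcal G'$.*

*Proof.* In case 1 there are no arcs. In case 2 all arcs enter one vertex, and there are no loops. In case 3, give each variable the least rank of a node splitting it, or $\infty$ if there is none. This number strictly increases along every arc. ∎

Case 1 is the parametric part of the original theorem, with no added hypothesis. Case 3 covers circuits that branch along one fixed order of the variables, or of their indicators, in which intervened variables follow their parents. The constrained elimination orderings of Wang et al. are designed to produce such circuits.

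A small change to the algorithm gives a bound under the original hypotheses alone.

**Corollary 2.** *Let $\mathcal{AC}$ represent $\mathcal N_F$ and satisfy the ordering constraints of $\mathcal I$. Let $\mathbf R\subseteq\mathbf W$ meet every directed cycle of the waiting graph. If $\mathbf W$ is replaced by $\mathbf W\setminus\mathbf R$ in step 4 only, Algorithm 1 returns an upper bound on $\mathtt{IntRob}(\mathcal I,\mathbf e)$.*

## 5 Case Study: Guessing Two Coins

We now give an instance that satisfies every hypothesis of Theorem 2 of Wang et al. and violates its conclusion.

For $i=1,2$, let $U_i$ be a fair coin and $W_i$ a binary guess. These four variables have no parents in $\mathcal G$. Let $Z_i$ have parents $W_i,U_i$ and equal 1 exactly when they agree. The event $\mathbf e$ is $Z_1=Z_2=1$. Take $F$ to be constant, with value $\hat y$. The network is represented by $\lambda_{\hat y}\times A_1\times A_2$, where

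$$
A_i=\sum_{w}\lambda_{W_i=w}\,\theta_{W_i=w}\sum_{u}\lambda_{U_i=u}\,\theta_{U_i=u}\sum_{z}\lambda_{Z_i=z}\,\theta_{Z_i=z|w,u}.
\tag{1}
$$

Every sum has two children and splits exactly one variable.

Let $\mathbf W=\{W_1,W_2\}$, and form the acyclic graph $\mathcal G'$ by adding $U_2\to W_1$ and $U_1\to W_2$. The ordering constraints hold, because each guess and its new parent are split in different factors. The corresponding constraints for all the other edges of $\mathcal G'$ hold as well.

Algorithm 1 gives each $A_i$ the number $\max_w\sum_u\frac12\mathbf 1[w=u]=\frac12$. However, under the intervention $W_1:=U_2$, $W_2:=U_1$, both guesses are correct whenever the coins agree. Hence

$$
UB(\mathcal{AC},\mathbf e,\mathbf W)=\tfrac14<\tfrac12\le\mathtt{IntRob}(\mathcal I,\mathbf e).
$$

The step that fails in the original proof is the exchange lemma (Appendix D, Lemma 6). It would supply an equally good deterministic intervention under which all successful outcomes have the same value of $W_2$. That value fixes $U_2$, hence $W_1$, hence $U_1$, so the success probability would be at most $1/4$.

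Here the two guesses wait for each other. Every cycle can cause the same failure, and the error can be exponentially large. The proof is in Appendix B.

**Proposition 1.** *Let $H$ be a loopless directed graph on $k$ vertices that contains a directed cycle. There is an instance with waiting graph $H$ that satisfies all the other hypotheses of Theorem 1 and has $UB=2^{-k}$ and $\mathtt{IntRob}\ge2^{1-k}$. If $H$ is complete, then $\mathtt{IntRob}\ge1/2$.*

These circuits lie outside case 3 of Corollary 1. They therefore do not show that any experimental figure of Wang et al. is wrong. We have not examined their implementation.

## 6 Conclusions

The upper bound follows from one induction, once the node to expand is chosen so that its variable's parents are already determined. The original ordering constraints guarantee such a choice for parametric interventions. For structural interventions they do not, and the bound can fail. An acyclic waiting graph restores it, as does retaining sums at enough variables to break the cycles.

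## A Proof of Theorem 1

**Lemma 1.** *If $U$ varies at a node, then $U$ is split at or below that node.*

*Proof.* Descend to a node where $U$ varies but does not vary at any child. This node is not a leaf. It is not a product, since one of its monomials would then contain two indicators of $U$, contrary to (T). So it is a sum whose two children carry one value of $U$ each, and these values differ. ∎

### A.1 Definitions

The probability $p_{\mathcal N'}(\mathbf e)$ is affine in each intervened distribution $\theta'_{W|\mathbf u}$ when the others are held fixed. We can therefore replace these distributions by point masses, one at a time, without decreasing it. So fix an intervention $\mathcal N'$ given by equations

$$
W=f_W(\mathrm{pa}_{\mathcal G'}(W)),\qquad W\in\mathbf W.
$$

Call a term *consistent* if its instantiation satisfies these equations. For a consistent term $m$, let $\mu(m)$ be its value under steps 1 and 2 of Algorithm 1. For any other term, let $\mu(m)=0$. Extend $\mu$ linearly. The factorization of $\mathcal N'$ gives $\mu(l)=p_{\mathcal N'}(\mathbf e)$.

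A *frontier* is a list of nodes obtained from the list containing only the root by any number of the following steps: replace a $\times$-node by all its children, or replace a $+$-node by one child. For a frontier $C$, put

$$
l_C=\prod_{c\in C}l_c,\qquad B_C=\prod_{c\in C}B_c.
$$

Each step either preserves $l_C$ or discards summands. Thus multiplying one monomial from each entry of $C$ always gives a term. By (T), **the indicators of any one variable occur in only one entry of $C$.**

### A.2 Induction

We show that every frontier satisfies

$$
\mu(l_C)\le B_C.
\tag{2}
$$

At the root, this is the theorem. We use induction on the largest number of further steps that can be applied to $C$, which is finite because the circuit is acyclic.

**Case 1: all entries are leaves.** Then $l_C$ is a multiple of one term, and $\mu(l_C)$ is either $B_C$ or 0.

**Case 2: some entry is a product or an ordinary sum.** Expanding a product changes neither side of (2). Replacing an ordinary sum by each of its children gives frontiers $C',C''$ with $l_C=l_{C'}+l_{C''}$ and $B_C=B_{C'}+B_{C''}$. In both situations, (2) follows by induction.

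**Case 3: there are internal entries, and all of them are max nodes.** Let $\mathbf S$ be the set of variables in $\mathbf W$ that they split. By acyclicity, some $W\in\mathbf S$ waits for no member of $\mathbf S$. Let $t$ be the entry that splits $W$.

We claim that no $U\in\mathrm{pa}_{\mathcal G'}(W)$ varies at any entry $s$. Suppose one does. Then $s$ is a max node, and by Lemma 1, $U$ is split at or below $s$. The ordering constraints give $s\ne t$. The choice of $W$ shows that $U$ is not a new parent, so the parameter of $W$ in any term records the values of both $W$ and $U$.

Form a term by choosing a monomial from each entry. At least one of $s,t$ does not supply its parameter for $W$. Change the monomial at that entry so as to change the value of $U$ (at $s$) or of $W$ (at $t$). The resulting term has the same parameter for $W$ and violates (T). This proves the claim.

All terms of $l_C$ therefore give $\mathrm{pa}_{\mathcal G'}(W)$ the same instantiation $\mathbf u$, and all consistent ones contain the indicator of $W=f_W(\mathbf u)$. This indicator occurs in no entry other than $t$. Since $t$ splits $W$, it is also absent from one child of $t$. Let $C'$ be the frontier obtained by replacing $t$ with the other child. No consistent term is lost, so

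$$
\mu(l_C)=\mu(l_{C'})\le B_{C'}\le B_C,
$$

by induction and because $B_t$ is the maximum over the children of $t$. This proves (2), and hence Theorem 1. ∎

For Corollary 2, use the same proof with $\mathbf W\setminus\mathbf R$ in place of $\mathbf W$ in the definitions of max nodes and of $\mathbf S$. The waiting graph restricted to this set is acyclic. ∎

## B Proof of Proposition 1

Take $k$ independent copies of the triple $(W_i,U_i,Z_i)$ from Section 5, indexed by the vertices of $H$. Use the circuit $\lambda_{\hat y}\times\prod_iA_i$, with $A_i$ as in (1), and let $\mathbf e$ require every $Z_i$ to equal 1. Intervene on all the $W_i$, giving $W_i$ the parent $U_j$ for each arc $j\to i$ of $H$.

The graph $\mathcal G'$ is acyclic, since its edges respect the order coins, guesses, checks $Z_i$. The variables split at or below the node splitting $W_j$ are exactly $W_j,U_j,Z_j$. Hence the waiting graph is $H$, and the ordering constraints hold because $H$ has no loops. Each $A_i$ receives the number $1/2$, so $UB=2^{-k}$.

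Choose a directed cycle of $H$. Let each guess on the cycle copy the coin of its predecessor, and set all other guesses to 0. Every guess is correct exactly when the coins on the cycle agree and all other coins are 0. This has probability $2^{1-k}$.

If $H$ is complete, set $W_i=\sum_{j\ne i}U_j \bmod 2$ instead. Every guess is then correct whenever the sum of the coins is even, which has probability $1/2$. ∎
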